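# A Dichotomy for Optimization over Graphs of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the weights of a graph with coupled convex programs turns a graph optimization problem into a problem over a Graph of Convex Sets (GCS). Bipartite matching stays tractable under this replacement, while the shortest-path problem does not. In this paper, we determine exactly which problems stay tractable. The answer depends on the number $K$ of distinct connected components that occur in the admissible subgraphs. For an arbitrary class of graph problems, the GCS version is tractable if and only if $K$ is polynomially bounded and the discrete problem with one weight per component is tractable. This dichotomy is unconditional for linear formulations, semidefinite formulations, and mixed-integer linear formulations solved by branch and bound. It extends to Boolean circuits under a nonuniform exponential-time hypothesis. We also show that every graph problem has a GCS of polynomial size whose perfect linear formulations need size $K^{1-\varepsilon}$, up to polynomial factors. Smaller formulations close almost none of the gap left by the standard GCS relaxation. Finally, under the strong exponential-time hypothesis, the Euclidean traveling-salesman and spanning-tree problems with $t$ disjoint convex neighborhoods in high dimension require time $t^{(1-o(1))t}$.

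**Keywords:** Graphs of convex sets · Mixed-integer convex optimization · Extended formulations · Branch and bound · Complexity dichotomy

## 1 Introduction

A graph optimization problem asks for the cheapest member of a family $\mathcal H$ of subgraphs, such as paths, tours, trees, or matchings. In a Graph of Convex Sets (GCS), each vertex carries a continuous variable, and the cost of a subgraph is the value of a convex program in these variables. This paper answers the following question:

> *For which families $\mathcal H$ does tractability survive the passage from weights to convex sets?*

Marcucci [1] gave a general procedure that converts an integer linear program for $\mathcal H$ into a Mixed-Integer Convex Program (MICP) for the GCS problem. In his experiments, the MICP often inherits the strength of the program it is built from. He proves this inheritance for one problem, bipartite matching. Shortest paths and spanning trees, on the other hand, become NP-hard [2, 3]. These results do not identify the property of $\mathcal H$ that separates the two cases. They also leave open how much a different formulation could gain.

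Our first contribution is a complete classification (Theorem 1). Let $K$ be the number of distinct connected components of the members of $\mathcal H$. The *component problem* is the discrete problem in which each of these components has its own weight. A class of GCS problems is tractable if and only if $K$ is polynomial in the size of the graph and the component problem is tractable. The same criterion holds for linear programs, semidefinite programs, branch and bound, and Boolean circuits. It requires no assumption on the graphs or on $\mathcal H$. We also show that the strongest relaxation of [1] is exact for all convex sets if and only if distinct components share no edge (Proposition 1).

Our second contribution is a sharp quantitative version of this result (Theorem 3). For every graph problem, a formulation with $s$ variables and a search tree with $T$ leaves need $sT\ge K^{1-\varepsilon}$, up to polynomial factors and under a width condition stated in Section 5. Below this threshold, they prove almost nothing beyond the root bound of the basic MICP of [1]. For paths, tours, and trees, plain enumeration matches this lower bound.

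The lower bounds have a common source. Equality constraints along the selected edges allow one vertex to learn its entire connected component, and a polytope at that vertex can then evaluate any circuit on this component. Hashing turns any $K$ components, however irregular, into almost $\log_2 K$ freely chosen bits.

The same construction applies to classical geometric problems, which have no edge constraints. Under the strong exponential-time hypothesis, neither the traveling-salesman problem nor the minimum-spanning-tree problem with convex neighborhoods has a single-exponential algorithm (Theorem 5). All our lower bounds are worst-case statements, and they use sets whose dimension grows polynomially with the graph.

### 1.1 Related works

We review the closest results and indicate the techniques that we borrow.

#### 1.1.1 GCS problems and problems with neighborhoods

Hardness results in this area concern one problem at a time. Examples are shortest paths in acyclic GCS [2], spanning trees with neighborhoods [3], and tours through lines [4]. Luna and Summers [5] study an exponentially large GCS that imitates the Bellman–Held–Karp dynamic program, but whose exact solution still requires branch and bound. Theorem 3 implies that, in the worst case, the traveling-salesman problem in GCS has no perfect linear formulation of single-exponential size.

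Our dichotomy is closer in spirit to Grohe's classification of constraint-satisfaction problems by their structure [6], and to its counterpart for extended formulations [7]. The decisive parameter there is treewidth, which does not help in a GCS.

#### 1.1.2 Lower bounds on extended formulations

Following Yannakakis [8], strong lower bounds have been proved for linear [9, 10] and semidefinite [11–13] formulations of particular problems. Kwan, Sauermann, and Zhao [14] construct polytopes with $K$ vertices, dimension $K^{o(1)}$, and extension complexity $K^{1-o(1)}$.

Our Lemma 4 adapts the lifting technique of [15–17]. Its greedy decomposition follows [18, 19], and its treatment of decaying Fourier coefficients follows [17]. The lifting theorem of [17] loses a constant factor in the exponent. We avoid this loss and allow exponentially many convex constraints.

#### 1.1.3 Lower bounds for branch and bound

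Classical bounds on the size of search trees fix the formulation [20, 21]. The bounds of [22] allow any formulation, but they count integer variables. We need both the formulation and the tree to be arbitrary. Our counting of leaves is inspired by asymmetric communication complexity [23], and Lemma 6 is related to the search for large rectangles in [24].

### 1.2 Outline

Section 2 states the dichotomy. Section 3 contains the positive results. Section 4 embeds circuits in a GCS, and Section 5 derives the lower bounds from this embedding. Section 6 completes the proof of the dichotomy. Section 7 treats Euclidean neighborhoods, and Section 8 lists open questions.

## 2 Problem statement

A *graph problem* is a pair $(G,\mathcal H)$. Here $G=(\mathcal V,\mathcal E)$ is a loopless graph, directed or not, and $\mathcal H$ is a set of admissible subgraphs, at least one of which is nonempty. We let $n=|\mathcal V|+|\mathcal E|\ge2$. We write $\delta_v$ for the edges incident with $v$, and $y^H\in\{0,1\}^{\mathcal V\cup\mathcal E}$ for the incidence vector of $H$.

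A GCS assigns nonempty compact convex sets $\mathcal X_v$ and $\mathcal X_e$ to the vertices and edges. The *GCS problem* is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in H}f_v(x_v)+\sum_{e=[v,w]\in H}f_e(x_v,x_w)\\
\text{subject to}\quad&H\in\mathcal H,\\
&x_v\in\mathcal X_v,&&v\in H,\\
&(x_v,x_w)\in\mathcal X_e,&&e=[v,w]\in H.
\end{aligned}\tag{1}
$$

We take the costs to be affine, which only strengthens the lower bounds. As in [1], a solution is recorded by the vector $(y,z)$ with $y=y^H$, $z_v=y_vx_v$, and $z_v^e=y_ex_v$ for $e\in\delta_v$. Let $\mathcal S$ be the set of these vectors. Up to an additive constant, the objectives of (1) are exactly the affine functions of $(y,z)$.

A GCS is *polyhedral* if its sets are given by linear inequalities. Its *size* is $n$ plus the total number of variables and inequalities.

**Definition 1 (Components).** Let $\mathcal C$ be the set of subgraphs that are a connected component of some $H\in\mathcal H$, with edge directions ignored. Let $K=|\mathcal C|\le2^n$, and let $\mathcal C_v$ be the set of components containing $v$. The vector $\lambda^H\in\{0,1\}^{\mathcal C}$ indicates the components of $H$. The *component problem* is to minimize an affine function over $\{\lambda^H:H\in\mathcal H\}$. Its size is $n+K$.

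### 2.1 The standard relaxation

The homogenization of a compact convex set $\mathcal X$ is $\tilde{\mathcal X}=\{(x,y):y\ge0,\ x\in y\mathcal X\}$. The relaxation of [1] has the constraints

$$y\in\mathcal Y,\tag{2a}$$

$$(z_v^e,z_w^e,y_e)\in\tilde{\mathcal X}_e,\qquad e=[v,w]\in\mathcal E,\tag{2b}$$

$$b_0(z_v,y_v)+\sum_{e\in\delta_v}b_e(z_v^e,y_e)\in\tilde{\mathcal X}_v.\tag{2c}$$

Here $\mathcal Y$ is a polytope in the unit cube whose binary points are the vectors $y^H$ with $H\in\mathcal H$. Each constraint (2c) comes from an inequality $b_0y_v+\sum_{e\in\delta_v}b_ey_e\ge0$ that is valid for these points.

The *base relaxation* uses only the inequalities $y_v\ge0$ and $y_v\ge y_e\ge0$. The *full relaxation* uses all valid inequalities of this form, together with $\mathcal Y=\operatorname{conv}\{y^H:H\in\mathcal H\}$. Both contain $\mathcal S$ [1, Lemma 1].

### 2.2 Formulations and tractability

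The next definitions apply both to the GCS problem and to the component problem.

**Definition 2 (Formulation).** A *formulation* of a solution set $\mathcal S$ consists of a convex set $\mathcal Q\subseteq\mathbb R^s$, a possibly empty list of coordinates that range in $[0,1]$ and are declared binary, and an affine map $\Pi$ such that

$$\mathcal S\subseteq\Pi(\mathcal Q^{\rm bin})\subseteq\operatorname{conv}(\mathcal S).$$

Here $\mathcal Q^{\rm bin}$ is the set of points of $\mathcal Q$ whose binary coordinates are integral. The formulation is *perfect* if $\Pi(\mathcal Q)=\operatorname{conv}(\mathcal S)$.

A formulation may depend in any way on the graph and on the convex sets. As usual for extended formulations, it does not depend on the objective. The size of a linear formulation is its number of variables and constraints. In a semidefinite formulation, each matrix constraint counts as its order.

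A *branch-and-bound tree* fixes one binary variable at each internal node, and it may depend on the objective. Its *bound* is the smallest value of the convex relaxations at its leaves. The tree *solves* the objective if its bound equals the optimal value.

**Definition 3 (Tractability).** A family of problems is *tractable* in one of the following models if the corresponding condition holds, with one polynomial for the whole family.

- *Linear:* each problem has a perfect linear formulation of polynomial size.
- *Semidefinite:* each problem has a perfect semidefinite formulation of polynomial size.
- *Branch and bound:* each problem has a mixed-integer linear formulation of polynomial size in which every objective is solved by a tree with polynomially many leaves.
- *Circuit:* for each graph problem and input length, a Boolean circuit of size polynomial in $n$ and this length decides whether the optimal value is at most zero. The input consists of the rational objective and, for a GCS, the rational polytopes.

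Only the last model requires a complexity assumption. It is a nonuniform version of the hypothesis in [25].

**Assumption 1 (Exponential-time hypothesis for circuits).** There is $c>0$ such that, for all large $m$, every circuit that decides 3-SAT on $m$ variables has size at least $2^{cm}$.

### 2.3 The dichotomy

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be any class of graph problems, and fix one of the four models. In the circuit model, suppose that Assumption 1 holds. The polyhedral GCS problems over $\mathcal F$ are tractable if and only if*

*(i) $K$ is bounded by a polynomial in $n$ on $\mathcal F$, and*

*(ii) the component problems of $\mathcal F$ are tractable in the same model.*

**Example 1 (Connected subgraphs).** For paths, tours, spanning trees, and arborescences, we have $K=|\mathcal H|$, and the component problem selects one entry from a list. On any class of graphs, these GCS problems are therefore tractable exactly when there are polynomially many admissible subgraphs. A chain of $t$ directed diamonds is acyclic, planar, and of treewidth two, yet it has $2^t$ paths between its ends.

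**Example 2 (Matchings).** The components of a perfect matching are its edges, so the component problem is the original problem. Bipartite matching in GCS is tractable in all four models. General matching in GCS is tractable in the circuit model but, by [10], not in the linear model.

**Example 3 (Role of the second condition).** Take three layers of equal size, with all edges between consecutive layers. An admissible subgraph covers the vertices with disjoint paths, each having one vertex per layer. The weighted problem consists of two independent bipartite matchings, and $K\le n^3$. However, the component problem is the NP-hard three-dimensional assignment problem.

## 3 Component formulation of the GCS problem

We first show that any formulation of the component problem extends to the GCS problem with no loss of strength. The construction is a disjunctive formulation in the sense of Balas [26], and it generalizes the treatment of bipartite matching in [1].

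Take a formulation of the component problem, with image variable $\lambda$. Add a variable $u_v^C$ for each $C\in\mathcal C$ and each vertex $v\in C$, and impose

$$(u_v^C,\lambda_C)\in\tilde{\mathcal X}_v,\qquad (u_v^C,u_w^C,\lambda_C)\in\tilde{\mathcal X}_e\tag{3}$$

for all vertices $v$ and edges $e=[v,w]$ of $C$. The original variables are recovered as

$$y=\sum_C\lambda_Cy^C,\qquad z_v=\sum_{C\ni v}u_v^C,\qquad z_v^e=\sum_{C\ni e}u_v^C.\tag{4}$$

For a polyhedral GCS of size $N$, this adds $O(KN)$ variables and linear constraints.

**Theorem 2 (Strength preservation).** *For every GCS, (3) and (4) define a formulation of $\mathcal S$. It is perfect if the formulation of the component problem is perfect. If every objective of the component problem is solved with at most $T$ leaves, then so is every objective of the GCS problem.*

*Proof.* A solution $(H,x)$ is represented by $\lambda=\lambda^H$ and $u_v^C=\lambda_Cx_v$.

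Conversely, suppose that (3) holds and $\lambda=\sum_H\mu_H\lambda^H$ is a convex combination. If $\lambda_C>0$, the points $u_v^C/\lambda_C$ satisfy all constraints of $C$. Using these points on each component gives a solution for every $H$ with $\mu_H>0$. The $\mu$-average of these solutions is (4). This proves the first two claims.

Let $c_C$ be the optimal cost of component $C$ alone. For fixed $\lambda\ge0$, minimizing over $u$ gives $\sum_Cc_C\lambda_C$, and (3) forces $\lambda_C=0$ if $C$ is infeasible. If the GCS problem is feasible, give the infeasible components a large finite weight. The component problem then has the same optimal value, and any tree that solves it also solves the GCS problem.

If the GCS problem is infeasible, give weight one to the infeasible components and zero to the others. A tree that solves this objective has bound at least one. All its leaves become infeasible when (3) is added. ∎

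The same construction tells us when the relaxation of [1] needs no strengthening.

**Proposition 1 (Exactness of the standard relaxation).** *The full relaxation equals $\operatorname{conv}(\mathcal S)$ for every GCS over $(G,\mathcal H)$ if and only if distinct components share no edge.*

*Proof.* Suppose that the components are edge-disjoint, and let $(y,z)$ be in the full relaxation. Write $y=\sum_H\mu_Hy^H$ as a convex combination and set $\lambda=\sum_H\mu_H\lambda^H$. Then $y_e=\lambda_C$ for $e\in C$. An edge that lies in no component has $y_e=0$ and $z_v^e=0$.

If $e,e'\in\delta_v$ belong to the same component $C$, the equality $y_e=y_{e'}$ is valid, so (2c) gives $z_v^e=z_v^{e'}$. Call this vector $u_v^C$. Next choose one edge $e_C\in\delta_v$ from each $C\in\mathcal C_v$ that has edges. The inequality $y_v-\sum_Cy_{e_C}\ge0$ is valid. Its left-hand side equals $\lambda_{\{v\}}$, read as zero if $\{v\}\notin\mathcal C$. We set $u_v^{\{v\}}=z_v-\sum_Cz_v^{e_C}$, which vanishes by (2c) in the latter case. Now (2b) and (2c) imply (3) and (4), and Theorem 2 gives $(y,z)\in\operatorname{conv}(\mathcal S)$.

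Suppose instead that distinct components $C$ of $H$ and $C'$ of $H'$ share an edge. By connectivity, some vertex $v$ has an edge $e$ that lies in both and an edge $e'$ that lies in only one, say $C$. Let $\mathcal X_v=[-1,1]$, and let the other vertex sets be $\{0\}$. Let edge $e$ impose $x_v=0$, and let the other edges impose nothing further.

The points representing $(H,x_v=1)$ and $(H',x_v=-1)$ satisfy the whole relaxation except for (2b) at $e$. Their midpoint satisfies this constraint too, and it has $y_e=1$ and $z_v^{e'}=1/2$. But every point of $\operatorname{conv}(\mathcal S)$ with $y_e=1$ has $z_v^{e'}=0$. ∎

## 4 Embedding circuits in a GCS problem

Fix a vertex $\rho$ with $|\mathcal C_\rho|\ge K/n$. A component in $\mathcal C_\rho$ is determined by its edges, so we identify it with a vector in $\{0,1\}^{\mathcal E}$. The next lemma allows $\rho$ to compute on this vector, whatever the family $\mathcal H$.

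**Lemma 1 (Circuit embedding).** *Let $\Psi$ be a circuit with $g$ NAND gates and inputs indexed by $\mathcal E$. One can construct in polynomial time a polyhedral GCS of size $O(n(n+g))$ and an affine penalty $\pi(y,z)$ such that:*

*(a) $\pi\ge0$ on the base relaxation, and hence on $\mathcal S$;*

*(b) a solution with $\pi=0$ selects $\rho$, and designated coordinates of $z_\rho$ equal $\Psi(C)$, where $C$ is the component of $\rho$;*

*(c) every $C\in\mathcal C_\rho$ arises in this way from a solution with $\pi=0$.*

*Proof.* All vertex variables lie in the same unit cube, and every edge imposes $x_v=x_w$. For each edge $e=[v,w]$, the cube has a coordinate $x(e)$ and two flow coordinates $x(e,v)$ and $x(e,w)$. It also has one coordinate per gate. For $v\ne\rho$, the set $\mathcal X_v$ is the whole cube.

The set $\mathcal X_\rho$ imposes the capacities $x(e,v)\le x(e)$ and the equations

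$$\sum_{e\in\delta_v}\big(x(e,v)-x(e,w_e)\big)=\frac1{2n}\sum_{e\in\delta_v}x(e),\qquad v\ne\rho,\tag{5}$$

where $w_e$ is the other end of $e$. It also contains the standard linear description of $\Psi$ on the inputs $x(e)$. A gate with inputs $i,i'$ and output $o$ has the constraints $o\ge1-i$, $o\ge1-i'$, and $o\le2-i-i'$. Binary inputs force every gate to its correct value.

The penalty is

$$\pi=(1-y_\rho)+\sum_{v\in\mathcal V}\sum_{e\in\delta_v}\Big[\big(y_e-z_v^e(e)\big)+\big(z_v(e)-z_v^e(e)\big)\Big].$$

Each term in parentheses is nonnegative on the base relaxation, which proves (a).

If a solution has $\pi=0$, then $\rho$ is selected, and each selected vertex $v$ has $x_v(e)=y_e$ for all $e\in\delta_v$. The vertices of $C$ share one point $x\in\mathcal X_\rho$. Hence $x(e)=1$ on the edges of $C$, and $x(e)=0$ on all other edges that touch $C$. In particular, no flow crosses the boundary of the vertex set of $C$. Summing (5) over the vertices outside $C$ shows that $x(e)=0$ on the remaining edges as well. The input of the circuit is therefore exactly $C$, which proves (b).

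For (c), take $H\in\mathcal H$ with component $C$. On $C$, set the inputs to $C$ and the gates to their correct values. The demands in (5) sum to at most one, so they can be routed from $\rho$ along a spanning tree of $C$. On the other components, use any point of the cube with $x(e)=y_e^H$ for all $e$. ∎

The set $\mathcal C_\rho$ may have no useful structure. The following argument, due to Alon et al. [27], removes this difficulty.

**Lemma 2 (Surjective hashing).** *If $m\ge1$ and $2^m\le K/n^2$, some linear map $\mathbb F_2^{\mathcal E}\to\mathbb F_2^m$ sends $\mathcal C_\rho$ onto $\mathbb F_2^m$.*

*Proof.* Suppose that a set misses a fraction $b$ of a binary vector space. In the quotient by a random nonzero vector, its image misses an expected fraction at most $b^2$. After $|\mathcal E|-m$ suitable quotients, the image of $\mathcal C_\rho$ thus misses a fraction at most

$$\big(1-|\mathcal C_\rho|2^{-|\mathcal E|}\big)^{2^{|\mathcal E|-m}}\le \exp(-|\mathcal C_\rho|/2^m)\le e^{-n}<2^{-m}.$$

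Hence it misses no point. ∎

**Corollary 1 (Reduction from satisfiability).** *Given the map of Lemma 2 and a Boolean formula on $m$ variables, one can construct in polynomial time a polyhedral GCS problem over $(G,\mathcal H)$ whose optimal value is zero if the formula is satisfiable, and positive otherwise.*

*Proof.* Let $\Psi$ hash its input and evaluate the negation of the formula. Minimize $\pi$ plus the output of $\Psi$. ∎

## 5 Lower bounds on formulations and branch-and-bound trees

We now prove unconditional lower bounds. They allow nonlinear constraints and more general branching than Definition 3.

**Definition 4 (Width).** A formulation has *width* $p$ if $\mathcal Q$ is defined by at most $2^p$ constraints $A_j\xi\in\mathcal K_j$, where the $A_j$ are matrices and the $\mathcal K_j\subseteq\mathbb R^p$ are arbitrary convex sets.

A *search of width $p$* is a family of disjoint sets, called leaves, that cover $\mathcal Q^{\rm bin}$. Each leaf is defined by at most $p$ linear inequalities, strict or not, with at most $p$ variables each. The *bound* of the search is the infimum of the objective over the points of $\mathcal Q$ that lie in a leaf.

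Every linear formulation with at most $2^p$ constraints has width $p$, so exponentially many lazy constraints are allowed. A branch-and-bound tree is a search of width $p$ if it has depth at most $p$ or branches on at most $p$ distinct variables. The MICPs of [1] have only $n$ binary variables.

**Theorem 3 (Optimality of enumeration).** *For every $\varepsilon>0$ there are $\alpha,\beta>0$ such that every graph problem and integer $p\ge n$ admit a polyhedral GCS of size at most $p^\alpha$ with the following property. For each formulation of width $p$ with $s\ge1$ variables, there is an objective such that:*

- *the optimal value is finite and at least one;*
- *the base relaxation has value at least zero;*
- *every search of width $p$ with $T$ leaves has bound at most*

$$p^\alpha\left(K^{-\beta}+\frac{sT}{K^{1-\varepsilon}}\right).\tag{6}$$

Thus (6) also bounds the fraction of the gap of the base relaxation that the search closes. Solving the problem requires $sT\ge K^{1-\varepsilon}/p^{O(1)}$. The exponent is best possible: when the admissible subgraphs are connected, Theorem 2 gives a perfect formulation of size $Kp^{O(1)}$.

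For example, on the complete graph with $t$ vertices, perfect linear formulations for tours or spanning trees in GCS need size $t^{(1-\varepsilon)t}$ for every fixed $\varepsilon>0$ and large $t$. Without convex sets, sizes $2^{O(t)}$ and $O(t^3)$ suffice.

The second theorem has a weaker exponent. In return, it allows any number of binary variables and any depth.

**Theorem 4 (Unrestricted trees).** *There is $\alpha>0$ such that every graph problem and integer $p\ge n$ admit a polyhedral GCS of size at most $p^\alpha$ with the following property. For each formulation of width $p$ with $s\ge1$ variables, there is an objective such that the number $T$ of leaves of any branch-and-bound tree that solves it satisfies*

$$sT^\kappa\ge K^{1/8}/p^\alpha,\qquad\text{where }\kappa=2+\log_p(2s).$$

### 5.1 The hard instances

Let $q$ be the smallest power of two above a sufficiently large constant power of $p$. This constant is dictated by Lemma 4 below, and in Theorem 3 it depends on $\varepsilon$.

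If $K<n^2q^{11}$, both theorems hold for large $\alpha$ with singleton sets and the constant objective $1$. The same objective handles formulations with $s>K$. We therefore assume $K\ge n^2q^{11}$ and $s\le K\le2^p$.

Let $k$ be the largest odd integer with $q^k\le K/n^2$. Define the set of *addresses* $\mathcal A=[q]^k$, where $[q]=\{1,\dots,q\}$, and let $M=q^k$. Then

$$11\le k\le p,\qquad K/(nq)^2\le M\le K.\tag{7}$$

We apply Lemma 1 to the following circuit. It hashes $\mathcal C_\rho$ onto $\mathcal A$ using Lemma 2. For the resulting address $a$, it outputs the indicators of all events $\{a_i=b,\ a_j=b'\}$ with $i,j\in[k]$ and $b,b'\in[q]$. This GCS has size $p^{O(1)}$.

Let $F:\mathcal A\to[1,\infty)$ be a sum of functions of at most two coordinates. Then $F$ is a linear combination of the circuit outputs. The *objective associated with $F$* is the same combination of the coordinates of $z_\rho$, plus $\Lambda\pi$.

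Since $\operatorname{conv}(\mathcal S)$ is a polytope, Lemma 1 shows that this objective is at least one on $\mathcal S$ for large $\Lambda$. If the summands of $F$ are nonnegative, we use nonnegative coefficients, and the objective is nonnegative on the base relaxation.

Now fix a formulation. For each $a\in\mathcal A$, choose a point $\xi(a)\in\mathcal Q^{\rm bin}$ that represents a solution with address $a$ and $\pi=0$. These points do not depend on $F$, and the objective takes the value $F(a)$ at $\xi(a)$.

### 5.2 Certificates at the leaves

A bound proved at a leaf can be written as a short sum of nonnegative functions. No constraint qualification is needed.

**Lemma 3 (Short certificates).** *Let $\mathcal R\subseteq\mathcal A$ be nonempty, and let $\mathcal B$ be the affine hull of $\xi(\mathcal R)$. Consider a nonempty finite list of convex constraints $A_j\xi\in\mathcal K_j$ that hold on $\xi(\mathcal R)$. Suppose that the objective is at least $\ell$ at all points of $\mathcal B$ that satisfy them. Then, on $\mathcal R$, the function $F-\ell$ is a sum of at most $s+1$ nonnegative functions, each affine in $A_j\xi(a)$ for a single $j$.*

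*Proof.* The sets $\mathcal Q_j=\{\xi\in\mathcal B:A_j\xi\in\mathcal K_j\}$ contain $\operatorname{conv}\xi(\mathcal R)$, so they have a common interior point relative to $\mathcal B$. Under this condition, an affine function that is nonnegative on their intersection is a sum of affine functions $\psi_j$ with $\psi_j\ge0$ on $\mathcal Q_j$ [28, Corollary 16.4.1]. Apply this to the objective minus $\ell$.

The set $\mathcal Q_j$ is invariant under the directions of $\mathcal B$ that lie in $\ker A_j$. Hence $\psi_j$ is constant along these directions, and it is an affine function of $A_j\xi$. The affine functions on $\mathcal B$ form a space of dimension at most $s+1$. By Carathéodory's theorem, $\sum_j\psi_j$ is a nonnegative combination of at most $s+1$ of its terms. ∎

### 5.3 A separating functional

We next construct a linear functional that is almost nonnegative on every term of every possible certificate. Fix constants $\gamma\in(0,1/8]$ and $\Delta\in\mathbb N$, and set $\eta=M^{-\gamma^2/16}$.

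Consider sign vectors $\sigma=(\sigma_1,\dots,\sigma_k)$ with blocks $\sigma_i\in\{\pm1\}^\Delta$. Every function $\Phi(\sigma)$ has a unique expansion in multilinear monomials $\chi$. The *degree* $|\chi|$ is the number of blocks that $\chi$ involves. We write $\|\Phi\|_*$ for the sum of the absolute values of the coefficients. This norm is submultiplicative.

A *pseudoexpectation of level $d$* is a linear functional $\tilde{\mathbb E}$ on these functions such that:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}\Phi\ge0$ if $\Phi\ge0$ depends on at most $d$ blocks;
- $\tilde{\mathbb E}\chi=0$ if $|\chi|>d$.

Since $1\pm\chi\ge0$, we have $|\tilde{\mathbb E}\chi|\le1$ for all $\chi$, and so $|\tilde{\mathbb E}\Phi|\le\|\Phi\|_*$.

A *table* $\theta$ consists of maps $\theta_i:[q]\to\{\pm1\}^\Delta$ for $i\in[k]$. It sends an address $a$ to $\theta(a)=(\theta_1(a_1),\dots,\theta_k(a_k))$. A table and a pseudoexpectation define the functional

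$$L(g)=\sum_{a\in\mathcal A}g(a)D(\theta(a)),\qquad D=\sum_\chi(\tilde{\mathbb E}\chi)\chi .$$

A *subcube* is a set $\{a:a_I=\bar a_I\}$ with $I\subseteq[k]$. A nonzero function $g\ge0$ supported on this subcube is a *piece with fixed set $I$* if fixing any $j$ further coordinates leaves at most a fraction $q^{-\gamma j}$ of its mass $\|g\|_1=\sum_ag(a)$. For such a piece, we define

$$J(\sigma)=2^{\Delta|I|}\,\mathbf 1[\sigma_i=\theta_i(\bar a_i)\text{ for all }i\in I].$$

Every nonzero $g\ge0$ has a *first piece* $g'$. It is the restriction of $g$ to a subcube that maximizes $q^{\gamma|I|}$ times the mass in the subcube, with ties broken by a fixed rule. Maximality shows that $g'$ is a piece, and comparison with $I=\emptyset$ gives

$$M^{-\gamma}\|g\|_1\le\|g'\|_1\le q^{k-|I|}\|g\|_\infty.\tag{8}$$

**Lemma 4 (Separating functional).** *There is a constant $\alpha_0=\alpha_0(\gamma,\Delta)$ such that the following holds whenever $u\ge2$ and $q\ge(ku)^{\alpha_0}$. First, $\eta\le2^{-\Delta k}$. Second, take at most $2^u$ pieces, and at most $2^u$ subspaces of $\mathbb R^{\mathcal A}$ of dimension at most $u$. Then there is a single table $\theta$ for which every pseudoexpectation, of any level $d\le k$, satisfies the following.*

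*(a) For each given piece $g$, there is a function $h$ of degree at most $\gamma k$, with $\|h\|_*\le1/(2k^2)$, such that for all $\Phi$*

$$\left|\frac{L(g\cdot(\Phi\circ\theta))}{\|g\|_1}-\tilde{\mathbb E}[\Phi J(1+h)]\right|\le2\eta\|\Phi\|_* .$$

*(b) Every nonnegative function $g$ in a given subspace satisfies*

$$L(g)\ge-2\eta\|g\|_1-4M^{3\gamma}q^{k-d}\|g\|_\infty .$$

*Proof.* See Appendix A. ∎

We will use this lemma with $u=O(p^3)$, where the implied constant is absolute. Since $k\le p$, the value $q=p^{O(1)}$ can be fixed before the formulation is chosen.

### 5.4 Proof of Theorem 3

The objective counts the violated equations in a Tseitin parity system, whose local consistency on expanders is classical (see, e.g., [29]). We need consistency on almost all blocks at once.

**Lemma 5 (Locally consistent parities).** *Let $\Delta=2+2\lceil2/\gamma^2\rceil$, $B=(\Delta+1)k$, and $d=\lfloor(1-3\gamma)k\rfloor$. There is a sum $\Phi$ of nonnegative functions of at most two blocks each, with $1\le\Phi\le B$ and $\|\Phi\|_*\le B$. There is also a pseudoexpectation of level $d$ with $\tilde{\mathbb E}[\Phi\chi]=0$ whenever $|\chi|\le d-2$.*

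*Proof.* Form a multigraph $\Gamma$ on $[k]$ from a Hamiltonian path and the edges $\{i,\tau(i)\}$ of $\lceil2/\gamma^2\rceil$ independent random permutations $\tau$. Delete the loops. The degrees are at most $\Delta$. Two fixed disjoint sets of size at least $\gamma k$ have no edge between them with probability at most $e^{-2k}$. Since $3^ke^{-2k}<1$, we can fix $\Gamma$ so that all such pairs are joined by an edge.

For $|I|\le d$, the graph $\Gamma-I$ has a component of size at least $\gamma k$. Otherwise, its components could be grouped into two nonadjacent sets of at least this size. This large component $\Gamma_I$ is unique, and $\Gamma_{I'}\subseteq\Gamma_I$ when $I\subseteq I'$ and $|I'|\le d$.

Assign a separate sign in block $i$ to each edge end at $i$. Require the two signs of each edge to agree. Require the product of the assigned signs at each vertex to be $1$, except at vertex $1$, where it must be $-1$. Multiplying these equations gives a contradiction. Let $\Phi$ count the violated equations. There are at most $B$ equations, and each contributes a term $(1\pm\chi)/2$, so $\Phi$ has the stated bounds.

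Let $\mu_j$ be the uniform distribution on the sign vectors that violate only the equation of vertex $j$. The all-ones vector is such a vector for $j=1$. Flipping both signs of every edge on a path from $j$ to $j'$ maps $\mu_j$ to $\mu_{j'}$. Hence all $\mu_j$ are defined, and those with $j\in\Gamma_I$ have the same marginal on the blocks in $I$.

For a monomial on the blocks $I$, with $|I|\le d$, let $\tilde{\mathbb E}\chi$ be its mean under this marginal. Set $\tilde{\mathbb E}\chi=0$ for the other monomials. By the nesting of the large components, $\tilde{\mathbb E}$ agrees with $\mu_j$ on all functions of the blocks $I$ when $j\in\Gamma_I$. It is therefore a pseudoexpectation. Since $j\notin I$, all equations within these blocks hold under $\mu_j$, which proves the last claim. ∎

*Proof of Theorem 3.* We may assume $\varepsilon\le3/4$. Set $\gamma=\varepsilon/6$ and use Lemma 5.

The *trace* of a leaf is the set of addresses $a$ for which $\xi(a)$ lies in the leaf. There are at most $s^p$ ways to select $p$ variables. By the Sauer–Shelah lemma, halfspaces in these variables cut out at most $(M+1)^{p+1}$ subsets of $\mathcal A$. Hence all possible leaves of width $p$ together have at most

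$$\big(s^p(M+1)^{p+1}\big)^p=2^{O(p^3)}$$

distinct traces.

Take a trace $\mathcal R$, and a matrix $A$ that either is one of the $A_j$ or selects $p$ variables. The functions that vanish outside $\mathcal R$ and are affine in $A\xi(a)$ on $\mathcal R$ form a subspace of dimension at most $p+1$. Apply Lemma 4 to these $2^{O(p^3)}$ subspaces and to the constant function $1$, which is a piece with $I=\emptyset$. Let $\theta$ be the resulting table.

We use the objective associated with $F=\Phi\circ\theta$. The first two claims of the theorem follow from Section 5.1. Since $\gamma k\le d-2$, Lemmas 4(a) and 5 give

$$L(1)\ge M/2,\qquad L(F)\le2\eta BM.$$

Consider a search with $T$ leaves and bound $\ell>0$. Its traces partition $\mathcal A$. By Lemma 3, $F-\ell$ is a sum of at most $(s+1)T\le2sT$ nonnegative functions from our subspaces. Each is bounded by $B$, and their total mass is at most $BM$. Since $q^{k-d}\le qM^{3\gamma}$, Lemma 4(b) yields

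$$L(F)-\ell L(1)\ge-2\eta BM-8sTBqM^{6\gamma}.$$

Therefore

$$\ell\le8B\eta+16Bq\,\frac{sT}{M^{1-\varepsilon}}.$$

By (7), this gives (6) with $\beta=\gamma^2/16$. ∎

**Remark 1 (Nonnegative costs).** Suppose that all admissible subgraphs are connected, contain $\rho$, and have the same number $r$ of edges. This covers tours, spanning trees, and paths in layered graphs. In Lemma 1, we can then add the constraint $\sum_ex(e)\le r$ to $\mathcal X_\rho$ and use the penalty $\sum_{e\in H}(1-x(e))$. All vertex and edge costs in Theorem 3 become nonnegative.

### 5.5 Proof of Theorem 4

An unrestricted tree can have too many possible traces for the previous argument. We show that some leaf still contains a large set with a short description.

**Lemma 6 (Simple subsets of leaves).** *There is a family of $2^{O(p^3)}$ subsets of $\mathcal A$, depending only on the points $\xi(a)$, with the following property. Every branch-and-bound tree with $T\le M$ leaves has a leaf whose trace contains a member of the family of size at least $M/(2T^\kappa)$.*

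*Proof.* A *literal* is a set of addresses on which a given binary variable takes a given value. There are at most $2s$ literals.

We *clean* a nonempty set $\mathcal R$ as follows. As long as some literal meets the current set in a nonempty subset of fewer than $|\mathcal R|/(2sp)$ points, take the first such literal and delete these points. Each literal is used at most once. Hence the cleaned set $\mathcal R^\circ$ has at least $(1-1/p)|\mathcal R|$ points.

Start at the root with $\mathcal R=\mathcal A$. Clean $\mathcal R$, and descend while all points of $\mathcal R^\circ$ go to the same child. If a leaf is reached, output $\mathcal R^\circ$. Otherwise, the current node splits $\mathcal R^\circ$ into two parts, each of size at least $|\mathcal R|/(2sp)$. Let $t$ be the number of leaves below the current node.

- If one child has at most $t/p$ leaves, move to that child.
- Otherwise, move to the child with the larger ratio of points to leaves.

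Replace $\mathcal R$ with the corresponding part of $\mathcal R^\circ$, and repeat.

The quantity $|\mathcal R|/t^\kappa$ never decreases. In the first case, the numerator shrinks by a factor at most $2sp$, and the denominator by a factor at least $p^\kappa=2sp^2$. In the second case, $|\mathcal R|/t$ is multiplied by at least $1-1/p$, while $t$ is multiplied by at most $1-1/p$, and $\kappa\ge2$. After the last cleaning, the output thus has at least $M/(2T^\kappa)$ points.

Each move multiplies $t$ by at most $1-1/p$, so there are at most $p\ln M$ moves. The output is determined by the sequence of literals chosen in these moves. There are at most $(2s+1)^{p\ln M}=2^{O(p^3)}$ such sequences. ∎

The objective must now remain hard after the tree has fixed some coordinates adversarially. The parity obstruction for the knapsack problem [20, 30] has this property.

*Proof of Theorem 4.* Set $\Delta=1$, $\gamma=1/24$, and $\Phi=(\sigma_1+\dots+\sigma_k)^2$. Since $k$ is odd, $\Phi\ge1$.

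For each set in the family of Lemma 6, take the first piece $\mathbf 1_{\mathcal R}$ of its indicator. For each constraint $j$, take the subspace of functions that vanish outside $\mathcal R$ and are affine in $A_j\xi(a)$ on $\mathcal R$. Apply Lemma 4 to these pieces and subspaces, and use the objective associated with $F=\Phi\circ\theta$.

Consider a tree that solves this objective. Its bound is at least one. If $2T^\kappa>M^{1/8}$, the theorem follows from (7). Otherwise, by Lemma 6 and (8), one of the chosen pieces $\mathbf 1_{\mathcal R}$ is supported in the trace of a leaf and satisfies

$$|\mathcal R|\ge M^{5/6},\qquad|I|\le k/6.$$

Let $d=k-2|I|-1$, which is even. We define a pseudoexpectation of level $d$. Fix the signs in $I$ to the values that $\theta$ takes on $\mathcal R$, and fix $|I|$ other signs to the opposite values. Declare any $d$ of the remaining $d+1$ signs to be uniformly distributed among the vectors with sum zero. These marginals are consistent by symmetry, and they define $\tilde{\mathbb E}\chi$ for $|\chi|\le d$. Two distinct free signs have correlation $-1/(d-1)$, so

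$$\tilde{\mathbb E}\Phi=(d+1)-\frac{(d+1)d}{d-1}<0.$$

Since $|I|+\gamma k+2\le d$ and $\|\Phi-1\|_*\le k^2$, we obtain

$$\tilde{\mathbb E}[(\Phi-1)J(1+h)]=2^{|I|}\,\tilde{\mathbb E}[(\Phi-1)(1+h)]\le-\tfrac12 .$$

Lemma 4(a) then gives

$$L\big(\mathbf 1_{\mathcal R}(F-1)\big)\le\big(-\tfrac12+2\eta k^2\big)|\mathcal R|.$$

The branching equalities of the leaf hold on the whole affine hull of $\xi(\mathcal R)$. Lemma 3 therefore applies with the constraints of $\mathcal Q$ alone. It writes $\mathbf 1_{\mathcal R}(F-1)$ as a sum of at most $2s$ nonnegative functions from our subspaces. Using $F\le k^2$ and $q^{k-d}\le qM^{1/3}$ in Lemma 4(b), we get

$$L\big(\mathbf 1_{\mathcal R}(F-1)\big)\ge-2\eta k^2|\mathcal R|-8sk^2qM^{11/24}.$$

Since $\eta\le2^{-k}$ and $k\ge11$, we have $4\eta k^2\le1/4$. The last two displays imply $s\ge M^{3/8}/(32k^2q)$, and the theorem follows from (7). ∎

## 6 Proof of the dichotomy

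### 6.1 Sufficiency

Suppose that (i) and (ii) hold. Theorem 2 gives tractability in the first three models. In the circuit model, the circuit stores the list of components. It computes their weights $c_C$ by linear programming, gives the infeasible ones a sufficiently large weight, and calls the circuit for the component problem.

### 6.2 Necessity of the first condition

*Linear and branch-and-bound models.* Apply Theorem 4 with $p=n$. For large $n$, a linear formulation of polynomial size has width $n$ and $\kappa=O(1)$. If $T$ is also polynomial, then so is $K$. A perfect formulation is the case $T=1$.

*Semidefinite model.* We use the following result of Lee, Raghavendra, and Steurer [11, Theorems 1.8 and 1.12]. For odd $k$, there is $c_k>0$ such that, for $q\ge2k$, the matrix with entries

$$\Big(\frac k2-\sum_{j\in S}w_j\Big)^2-\frac14,\qquad S\subseteq[q],\ |S|=k,\quad w\in\{0,1\}^q,\tag{9}$$

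has positive semidefinite rank at least $c_k(q/\log q)^{(k-1)/4}$.

Suppose that (i) fails, and fix an odd $k$. Then $\mathcal F$ contains arbitrarily large problems with $K\ge n^2(2n)^k$. Build the GCS of Section 5.1 with this $k$ and with a power of two $q\in[n,2n)$. Its size is $O_k(n^3)$.

For $w\in\{0,1\}^q$, let $F_w(a)=(k-2\sum_iw_{a_i})^2$. The associated objective is at least one on $\mathcal S$. Consider the slacks of these valid inequalities at solutions with $\pi=0$ whose addresses have distinct coordinates. They contain four times the matrix (9).

A perfect semidefinite formulation of order $r$ gives any such slack matrix a positive semidefinite factorization of order at most $r+1$ [9, 31]. Hence $r\ge n^{(k-1)/4-o(1)}$. Since $k$ is arbitrary, $r$ is not polynomial in the size of the GCS.

*Circuit model.* Let $m=\lfloor\log_2(K/n^2)\rfloor$. By Corollary 1, tractability gives circuits of size $n^{O(1)}$ for 3-SAT on $m$ variables. Assumption 1 implies $m=O(\log n)$, which is (i).

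### 6.3 Necessity of the second condition

We may now assume (i), so the following GCS has polynomial size. Its vertex variables lie in $[0,1]^{\mathcal C}$. The set $\mathcal X_v$ consists of the probability distributions on $\mathcal C_v$, or of any single point if $v$ is never selected. Every edge imposes $x_v=x_w$. We use the penalty $\pi$ of Lemma 1, without the term $1-y_\rho$, and with $x(e)$ replaced by the linear function $\sum_{C'\ni e}x(C')$.

On a component $C$ of the selected subgraph, the common point is a distribution over components $C'$ that contain all vertices of $C$. If $C'\ne C$, connectivity implies that they differ on an edge touching $C$. Hence the point mass at $C'$ pays a penalty of at least one, while the point mass at $C$ pays zero.

It follows that each $H\in\mathcal H$ has exactly one solution with $\pi=0$. In this solution $\lambda_C^H=z_{v_C}(C)$, where $v_C$ is any fixed vertex of $C$. Adding the equation $\pi=0$ to a formulation of this GCS therefore gives a formulation of the component problem. It is perfect if the original formulation is.

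Finally, given weights $c_C$, consider the GCS objective

$$\sum_Cc_C\,z_{v_C}(C)+2\max_C|c_C|\cdot\pi .$$

On each selected component $C$, the point mass at $C$ is optimal. This objective thus has the same optimal value as the component problem. Any circuit that decides it also decides the component problem, and any tree that solves it still does so after $\pi=0$ is added. This completes the proof of Theorem 1. ∎

## 7 Euclidean problems with neighborhoods

The instances above use edge constraints and specially chosen costs. For tours and spanning trees, both can be replaced by Euclidean distances. Given $t$ polytopes, the problems *with neighborhoods* ask for one point in each polytope so that the shortest tour, or spanning tree, on these points is as short as possible.

Enumeration approximates the optimal length within additive error one in time $t^tN^{O(1)}$, where $N$ is the input length. Recall that the strong exponential-time hypothesis [25] rules out deciding satisfiability on $m$ variables in time $2^{(1-\varepsilon)m}$ times a polynomial in the formula length.

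**Theorem 5 (Neighborhoods).** *Assume the strong exponential-time hypothesis, and let $\varepsilon>0$. For neither of the two problems can the optimal length be computed within additive error one in time $t^{(1-\varepsilon)t}N^{O(1)}$. This holds for pairwise disjoint polytopes given by linear inequalities, with the dimension part of the input.*

*Proof.* The complete graph on $t$ vertices has $K=(t-1)!/2$ tours and $K=t^{t-2}$ spanning trees. Both families can be numbered from $0$ to $K-1$ in polynomial time, using successive vertex insertions and Prüfer codes, respectively.

Given a formula on $m$ variables, take the least $t$ with $K\ge2^m$. Then $t\log_2t=(1+o(1))m$. Apply the construction of Corollary 1, with the last $m$ bits of the numbering in place of the hash.

All admissible subgraphs are connected and spanning, and they have the same number $r\le t$ of edges. After spreading the vertex costs over these edges, the optimal value becomes

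$$\nu=\min_{H\in\mathcal H}\ \min_{x\in\mathcal X_\rho}\ \sum_{e\in H}\varphi_e(x),$$

with affine functions $\varphi_e$. If $\nu$ is positive, it is at least $2^{-\mathrm{poly}}$, because it is the value of a linear program of polynomial bit length. After scaling, $\nu=0$ for satisfiable formulas and $\nu\ge4$ otherwise.

Let $B\ge t$ bound the dimension of $x$, and the absolute values and Lipschitz constants of the $\varphi_e$ on the unit cube. For $W\ge B$, the neighborhood of vertex $v$ is the image of $\mathcal X_\rho$ under

$$P_v(x)=\Big(W^3\mathbf e_v-\sum_{w\ne v}\varphi_{\{v,w\}}(x)\,\mathbf e_w,\ \ W^2x\Big),$$

where the $\mathbf e_v$ are the unit vectors of $\mathbb R^t$. The first block shows that these polytopes are disjoint. They have explicit linear descriptions, since $x$ can be read from the second block.

For $e=\{v,w\}$, let $d_e=\|x_v-x_w\|_2$. Then

$$\|P_v(x_v)-P_w(x_w)\|_2^2=2W^6+2W^3\big(\varphi_e(x_v)+\varphi_e(x_w)\big)+W^4d_e^2+O(B^3).$$

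Expanding the square root gives

$$\sqrt2\,\|P_v(x_v)-P_w(x_w)\|_2=2W^3+\varphi_e(x_v)+\varphi_e(x_w)+\tfrac W2d_e^2+O(B^3/W).$$

Sum this over the edges of $H$. By connectivity, each $x_v$ is within $\sum_{e\in H}d_e$ of $x_\rho$. Replacing all $x_v$ with $x_\rho$ therefore changes the affine terms by at most $2rB\sum_{e\in H}d_e$. The quadratic terms compensate for this change, since $\frac W2d_e^2-2rBd_e\ge-2r^2B^2/W$. Conversely, we may take all $x_v$ equal. The optimal length $\ell$ thus satisfies

$$\sqrt2\,\ell=2rW^3+2\nu+O(B^5/W).$$

Take $W$ to be a large constant multiple of $B^5$, which has polynomial bit length. An estimate of $\ell$ within one then decides satisfiability. The stated running time would contradict the hypothesis. ∎

## 8 Conclusions and future works

The worst-case complexity of a GCS problem is determined by the connected components of its admissible subgraphs. When they are polynomially many, the problem is equivalent to a discrete problem with one weight per component. When they are not, no formulation of polynomial size solves it, either directly or with a polynomial branch-and-bound tree. For connected subgraphs, enumeration has the optimal exponent in the setting of Theorem 3. Except in the case of Proposition 1, any guarantee of exactness for the relaxation of [1] must therefore rely on the convex sets and costs.

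Several questions remain open. Our hard sets have growing dimension, and the classification in fixed dimension may be different. We do not know the optimal exponent for semidefinite formulations with large blocks, or for the unrestricted trees of Theorem 4. Finally, our unconditional bounds do not cover branching on arbitrary dense disjunctions.

## Appendix A: Proof of Lemma 4

Choose $\alpha_0$ so large that $q\ge(ku)^{\alpha_0}$ implies

$$q^{\gamma^2/16}\ge2^\Delta,\qquad q^{\gamma/8}\ge4k^22^\Delta,\qquad r:=q^{\gamma/2}/4>10uk\log_2q .$$

The first inequality gives $2^{\Delta k}\le1/\eta\le M^\gamma$. This proves the first claim, and shows that $|D|\le M^\gamma$ for every pseudoexpectation.

*A finite list of pieces.* In each given subspace, consider the nonnegative functions bounded by one. By the usual volume bound, this set has a $1/M$-net in the supremum norm with at most $(3M)^u$ elements. Decompose each net function by repeatedly removing the first piece of what remains. This produces at most $M$ pieces per function. Add the given pieces to the list. The number of pairs consisting of a listed piece and a monomial is at most

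$$2^{u+1}(3M)^uM\cdot2^{\Delta k}<2^r .$$

*Choice of the table.* Let $\theta$ be uniformly random. Take a listed piece $g$ with fixed set $I$, and a monomial $\chi=\prod_{i\in S}\chi_i$ on a nonempty set $S$ of blocks disjoint from $I$. Define

$$b_\chi=\frac1{\|g\|_1}\sum_ag(a)\chi(\theta(a)).$$

This is a multilinear polynomial of degree $j=|S|$ in the independent uniform signs $\chi_i(\theta_i(b))$, with $i\in S$ and $b\in[q]$. Its coefficients are the marginal probabilities of $a_S$ under $g/\|g\|_1$. They sum to one and are at most $q^{-\gamma j}$, so $\mathbb Eb_\chi^2\le q^{-\gamma j}$.

The hypercontractive inequality [32, Theorem 9.21] bounds the $r$-norm of such a polynomial by $(r-1)^{j/2}$ times its $2$-norm. Hence

$$(\mathbb E|b_\chi|^r)^{1/r}\le(rq^{-\gamma})^{j/2}=2^{-j}q^{-\gamma j/4}.$$

By Markov's inequality, $|b_\chi|>q^{-\gamma j/4}$ has probability at most $2^{-r}$. We can therefore fix a table for which none of these events occurs. This choice does not involve the pseudoexpectation.

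*Proof of (a).* We prove (a) for every listed piece. Let $\omega=q^{-\gamma/8}\le1/(4k^2)$. There are at most $(k2^\Delta)^j$ monomials of degree $j$, so

$$\sum_{|\chi|=j}|b_\chi|\le\omega^j .$$

Split $\sum_{\chi\ne1}b_\chi\chi=h+h'$, where $h$ contains the degrees at most $\gamma k$. Then

$$\|h\|_*\le2\omega\le\frac1{2k^2},\qquad\|h'\|_*\le2\omega^{\gamma k}=2\eta^2 .$$

If $a$ is drawn from $g/\|g\|_1$, then $\theta(a)$ has density $J(1+h+h')$ with respect to the uniform distribution. Moreover, $\tilde{\mathbb E}\Phi$ is the uniform average of $D\Phi$ for every $\Phi$. Thus

$$L(g\cdot(\Phi\circ\theta))=\|g\|_1\,\tilde{\mathbb E}[\Phi J(1+h+h')].$$

Since $\|J\|_*=2^{\Delta|I|}\le1/\eta$, we have $|\tilde{\mathbb E}[\Phi Jh']|\le2\eta\|\Phi\|_*$. This proves (a).

*Proof of (b).* Consider a listed piece $g$ with $|I|\le d-\gamma k$. We can write

$$J(1+h)=(1-\|h\|_*)J+\sum_{1\le|\chi|\le\gamma k}|b_\chi|\,J\,\big(1+\operatorname{sign}(b_\chi)\chi\big).$$

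Each term is nonnegative and depends on at most $d$ blocks. Part (a) with $\Phi=1$ therefore gives $L(g)\ge-2\eta\|g\|_1$.

Now let $g_0$ be a net function. Stop its decomposition just before the first piece with $|I|>d-\gamma k$, if there is one. By (8), the remainder has mass at most $M^{2\gamma}q^{k-d}$. Using $|D|\le M^\gamma$, we obtain

$$L(g_0)\ge-2\eta\|g_0\|_1-M^{3\gamma}q^{k-d}.$$

Finally, let $g\ge0$ be a nonzero function in a given subspace, scaled so that $\|g\|_\infty=1$. Some net function $g_0$ has $\|g-g_0\|_1\le1$. Hence

$$L(g)\ge-2\eta(\|g\|_1+1)-M^{3\gamma}q^{k-d}-M^\gamma\ge-2\eta\|g\|_1-4M^{3\gamma}q^{k-d}.\qquad∎$$
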